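\documentclass[twoside]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\tp}{\tilde{\psi}}

\title{Log-convex shock tails and the optimality of $(\underline{s},\overline{s},S)$ maintenance policies under L\'evy deterioration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A system deteriorates through constant wear, L\'evy shocks and possibly Brownian noise, and is lost when it fails. Until then it can be repaired at a fixed plus a proportional cost. Its bounded running benefit is either constant, or vanishes at the failure level and has a continuous derivative satisfying a shape condition weaker than log-concavity. We prove that an $(\us,\os,S)$ policy is optimal whenever the sum of the discount rate and the tail of the L\'evy measure is log-convex. This covers Wiener, gamma and inverse Gaussian deterioration. Without Brownian noise, and with positive wear or an infinite L\'evy measure, log-convexity is also necessary for this structure to be optimal for all such costs and benefits. The shape condition is necessary too, if the result is to hold on every subinterval of levels. Under the two conditions the thresholds are monotone in the fixed cost, and their limits give an optimal policy for the singular control problem without fixed cost.
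\end{abstract}

\section{Introduction}

The condition of a bridge, a pavement or a machine is commonly summarized by one performance level, which falls at random until the system fails. Compound Poisson processes describe the damage done by isolated events. Gradual damage is usually described by Wiener, gamma or inverse Gaussian processes, see \cite{Noortwijk,YeChen}. An operator who observes the level has to decide when to repair and by how much, knowing that every repair has a fixed cost and that failure is final.

This decision was formulated as an impulse control problem in \cite{JS}. For compound Poisson shocks combined with wear, Junca \cite{Junca} proposed a policy with three thresholds: repair up to $S$ when the level lies in $[\us,\os]$, wait above $\os$, and let the system die below $\us$. That paper asks whether the thresholds are monotone in the fixed cost, and whether their limits solve a singular control problem. Its Theorem 5.1 asserts that such a policy is optimal for all increasing costs and benefits and all shock laws of full support. We will see that this assertion is too general. The question is then which kinds of deterioration do produce this structure.

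Our main goal is to answer this question for L\'evy deterioration with a constant wear rate and a linear variable cost. Let $\delta$ be the discount rate, $\Pi$ the L\'evy measure of the shocks and $G$ the bounded running benefit, and put the failure level at $0$. The answer rests on two conditions:
\begin{itemize}
\item[(A)] $\delta+\Pi((x,\infty))$ is log-convex in $x$;
\item[(B)] $G$ is constant, or $G$ is $C^1$, $G(0)=0$ and $e^{bx}G'(x)$ is unimodal for every $b\geq0$.
\end{itemize}
Under (A) and (B) an $(\us,\os,S)$ policy is optimal for all cost parameters, and it is found by solving one scalar equation (Theorem \ref{main}). The shocks may have infinite activity and a Brownian part is allowed. If there is no Brownian part, and there is positive wear or infinite activity, then (A) is \emph{necessary and sufficient} for optimality for all costs and all benefits in (B) (Theorem \ref{iff}). In particular the structure can fail for lognormal shocks. The unimodality in (B) is necessary as well, when optimality is required on every subinterval of levels (Theorem \ref{iffG}), and concavity of $G$ is not enough. Finally, under (A) and (B) we answer both questions of \cite{Junca} about the fixed cost in the affirmative (Theorems \ref{mono} and \ref{sing}).

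In inventory control, $(s,S)$ policies go back to the $K$-convexity of Scarf \cite{Scarf} and the quasi-convexity argument of Veinott \cite{Veinott}. They are optimal for jump diffusion demand \cite{BenBen,BLS} and for spectrally positive L\'evy demand \cite{Yamazaki}, with no shape condition on the jumps. Those models have no absorbing state, and hence no let-it-die region. Log-convex densities and tails are known sufficient conditions in dividend problems \cite{Loeffen,LR,Renaud}. Abandonment after a large loss appears in dividend problems with capital injections \cite{Avram}, and the closest result we know is that of Loeffen and Palmowski \cite{LP}, who obtain a three-barrier strategy under a log-convex tail. There the reward consists of dividends and the injections have proportional costs. Here the reward is a nonlinear function of the state and each intervention has a fixed cost.

We borrow the reduction to a ladder height process from fluctuation theory (compare \cite{CS,Yamazaki}), a renewal theorem from Brown \cite{Brown}, and a unimodality argument from Ibragimov \cite{Ibragimov}. The new step is Lemma \ref{shape}. The value is convex on the let-it-die states, and this makes the marginal cost of keeping the system at a higher level a positive mixture of translates of the function in (A). Such a mixture is log-convex, so it crosses the marginal benefit at most twice. When there are no let-it-die states the mixture is no longer positive, and we compare with a single exponential instead.

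The paper is arranged as follows. Section \ref{dynamics} introduces the deterioration process and Section \ref{impulse} the control problem. Section \ref{construction} constructs a candidate for the value function. Section \ref{policy} proves optimality and the two converse results. Section \ref{fixed} studies the dependence on the fixed cost, and Section \ref{future} lists what remains open.

\section{System dynamics}\label{dynamics}

Without maintenance, the level of a system that starts at $r\geq0$ is
\begin{equation}
R_t=r-Y_t,\qquad Y_t=ct+Z_t+\sigma B_t.
\end{equation}
Here $c,\sigma\geq0$, $B$ is a Brownian motion, and $Z$ is an independent driftless subordinator with L\'evy measure $\Pi$. We exclude $Y\equiv0$. Failure occurs at $\tau^0=\inf\{t\geq0:R_t<0\}$. We speak of the \emph{pure shock case} when $c=\sigma=0$ and $\Pi$ is finite. In all other cases a system left at level $0$ fails at once, and $R$ spends no time at any given point.

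Repairs cannot raise the level above $M\in(0,\infty)$, and we assume $\Pi(\{M\})=0$. The state space is $D=[0,M]$ if $\sigma=0$ and $D=[0,\infty)$ if $\sigma>0$. Functions on $D$ are set to zero on $(-\infty,0)$, and derivatives at kinks are right derivatives. Given the discount rate $\delta>0$, let
$$\kappa(x)=\delta+\Pi((x,\infty)).$$
This function is non-increasing and locally integrable. Our condition on the deterioration is:
\begin{itemize}
\item[(A)] $\kappa$ is log-convex on the interior of $D$.
\end{itemize}
Sums and mixtures of log-convex functions are log-convex. So (A) holds if $\Pi=0$, and if $\Pi$ has a completely monotone density, as for gamma, inverse Gaussian and stable subordinators. It holds for compound Poisson shocks whose sizes have a decreasing failure rate, and for independent sums of all these processes.

We treat $\sigma=0$ and $\sigma>0$ together by means of the following notation. If $\sigma=0$, put $\tilde c=c$ and $\tilde f=f$. If $\sigma>0$, let $\Phi$ be the positive root of $\sigma^2\Phi/2=c+\int_0^\infty e^{-\Phi x}\kappa(x)dx$, and put
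$$\tilde c=\frac{\sigma^2\Phi}{2},\qquad \tilde f(x)=\Phi\int_0^\infty e^{-\Phi y}f(x+y)dy,\qquad\text{so that}\quad \tilde f'=\Phi(\tilde f-f).$$
Let $\tilde Y$ be a subordinator with drift $\tilde c$ and L\'evy tail $\tk-\delta$, and let $U(dy)=\int_0^\infty e^{-\delta t}\mathbb{P}(\tilde Y_t\in dy)dt$. This measure has an atom at $0$ only in the pure shock case. Its Laplace transform is $1/\phi$, where $\phi(\theta)=\theta(\tilde c+\int_0^\infty e^{-\theta x}\tk(x)dx)$. Writing $U*f(x)=\int_{[0,x]}f(x-y)U(dy)$, we therefore have
\begin{equation}\label{renewal}
\tilde c\,U(dx)+U*\tk(x)\,dx=dx.
\end{equation}
Moreover,
\begin{equation}\label{resolvent}
\cR f(r):=\E_r\int_0^{\tau^0}e^{-\delta t}f(R_t)dt=U*\tilde f(r).
\end{equation}
This is immediate if $\sigma=0$. If $\sigma>0$, a direct calculation gives $\delta-\log\E e^{-\theta Y_1}=(1-\theta/\Phi)\phi(\theta)$. By the Wiener--Hopf factorization \cite[Chapters 6 and 8]{Kyprianou}, at an independent exponential time of rate $\delta$ the variables $r-\inf R$ and $R-\inf R$ are then independent. The first has law $\delta U$ and the second is exponential with rate $\Phi$, which gives \eqref{resolvent}.

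Let $\cL$ be $\delta$ minus the generator of $R$, and let $\tL$ be the same operator for $-\tilde Y$:
\begin{align*}
\cL f(x)&=-\tfrac{\sigma^2}{2}f''(x)+cf'(x)+f(0)\kappa(x)+\int_0^x\kappa(x-z)f'(z)dz,\\
\tL f(x)&=\tilde cf'(x)+f(0)\tk(x)+\int_0^x\tk(x-z)f'(z)dz.
\end{align*}
If $\sigma>0$, differentiation shows that $\tL f-(\tL f)'/\Phi=\cL f$. Suppose that $f$ is Lipschitz and piecewise $C^1$ on $D$. If $\sigma>0$, suppose also that it is $C^1$, piecewise $C^2$ and eventually affine. Then $\widetilde{\cL f}=\tL f$, and Dynkin's formula reads
\begin{equation}\label{dynkin}
f=\cR\cL f+f(0)\chi,\qquad \chi(r):=\E_r\big[e^{-\delta\tau^0};R_{\tau^0}=0\big].
\end{equation}

We call $f$ \emph{unimodal} if $f(y)\geq\min\{f(x),f(z)\}$ whenever $x<y<z$.

\begin{remark}\label{tools}
Let $\sigma>0$. We will use two elementary facts.
\begin{enumerate}
\item[(i)] If $q$ is continuous, then by \eqref{renewal} $f=U*q$ is the $C^1$ solution of $\tL f=q$, $f(0)=0$. Since $\tk$ is locally absolutely continuous on $[0,\infty)$, the derivative $f'$ is $C^1$, or locally absolutely continuous, whenever $q$ is.
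\item[(ii)] Suppose $f$ is first non-negative and then non-positive on $(x_1,\infty)$, and $\tilde f(x_1)\leq0$. Then $\tilde f\leq0$ on $[x_1,\infty)$. Indeed, $\int_x^\infty e^{-\Phi z}f(z)dz$ is non-increasing while $f\geq0$, and non-positive afterwards. Applied to the measure $df$, this shows that exponential averaging, at any rate, preserves unimodality.
\end{enumerate}
\end{remark}

The next lemma adapts results of Brown \cite{Brown} to subordinators. For its first part see also \cite[Chapter 11]{SSV}. A proof is given in Appendix \ref{app}.

\begin{lemma}\label{brown}
Assume (A). Then $\tk$ is log-convex on the interior of $D$, and the following hold.
\begin{enumerate}
\item[(i)] On $D$, the measure $U$ consists of a possible atom at $0$ and a non-increasing density, and $U*\tk\leq1$.
\item[(ii)] If $w$ is non-negative and non-decreasing on $(0,l]\subset D$, then so is $x\mapsto\int_{[0,x)}(w\tk)(x-y)U(dy)$.
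\end{enumerate}
\end{lemma}

\section{Impulse control}\label{impulse}

We follow the formulation of \cite{Junca,JS}, with the usual filtration $(\mathcal F_t)$ of $Y$.

\begin{definition}
A \emph{policy} $\nu=\{(\tau_i,\zeta_i)\}_{i\geq1}$ consists of stopping times $\tau_i\to\infty$, strictly increasing while finite, and $\mathcal F_{\tau_i}$-measurable repair sizes $\zeta_i>0$. The controlled level and its failure time are
$$R^\nu_t=r-Y_t+\sum_{\tau_i<t}\zeta_i,\qquad \tau^\nu=\inf\{t\geq0:R_t^\nu<0\}.$$
On $\{\tau_i<\infty\}$ we require $\tau_i\leq\tau^\nu$ and $0\leq R^\nu_{\tau_i}\leq M-\zeta_i$.
\end{definition}

A repair of size $\zeta$ costs $k+h\zeta$, where $k,h>0$. The benefit $G$ is bounded, continuous, non-negative and non-decreasing on $D$. The profit and the value function are
$$J(r,\nu)=\E_r\Big[\int_0^{\tau^\nu}e^{-\delta t}G(R^\nu_t)dt-\sum_ie^{-\delta\tau_i}(k+h\zeta_i)\Big],\qquad V(r)=\sup_\nu J(r,\nu).$$
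For $0\leq\us\leq\os<S\leq M$, the \emph{$(\us,\os,S)$ policy} repairs to $S$ whenever the level is in $[\us,\os]$, and does nothing otherwise. As in \cite{Junca}, never repairing counts as a degenerate policy of this type. Such a policy is \emph{optimal} if it attains $V(r)$ for every $r\in D$.

Our condition on the benefit is:
\begin{itemize}
\item[(B)] Either $G$ is constant, or $G\in C^1(D)$, $G(0)=0$ and $e^{bx}\gamma(x)$ is unimodal on $D$ for every $b\geq0$, where $\gamma=G'$.
\end{itemize}
For $G\in C^2$ with $G'>0$, the unimodality says that the positive part of $-G''/G'$ is non-decreasing. It holds when $\gamma$ is log-concave, as for $G(x)=1-e^{-\beta x}$ and for logistic benefits. It also holds when $G$ is convex. We use it in the following form:
\begin{equation}\label{ratio}
\text{if $A>0$ is non-increasing and log-convex, then $\gamma/A$ is unimodal.}
\end{equation}
To see this, take $x<y<z$ and an exponential $Q(t)=Ce^{-bt}\leq A(t)$ with $b\geq0$ and $Q(y)=A(y)$. Then $\gamma/Q$ is unimodal, dominates $\gamma/A$, and agrees with it at $y$.

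The following verification lemma needs no smoothness.

\begin{lemma}\label{verif}
Let $v=\cR(G+\mu)+\alpha\chi$ be bounded, with a function $\mu\geq0$ and a constant $\alpha\geq0$. If
\begin{equation}\label{kconc}
v(y)-v(x)\leq k+h(y-x)\qquad\text{for }0\leq x\leq y\leq M,
\end{equation}
then $V\leq v$. Suppose also that $\mu=0$ outside $[\us,\os]$, that $\alpha=0$ if $\us>0$, and that equality holds in \eqref{kconc} for $x\in[\us,\os]$ and $y=S$. Then $V=v$ and the $(\us,\os,S)$ policy is optimal.
\end{lemma}
\begin{proof}
By the strong Markov property, for every stopping time $\tau\leq\tau^0$,
$$v(r)=\E_r\Big[\int_0^\tau e^{-\delta t}(G+\mu)(R_t)dt+e^{-\delta\tau}v(R_\tau)\Big].$$
Apply this between consecutive repairs of a policy $\nu$. With $T_n=\tau_n\wedge\tau^\nu$ we get
\begin{multline*}
v(r)=\E_r\Big[\int_0^{T_n}e^{-\delta t}(G+\mu)(R^\nu_t)dt+e^{-\delta T_n}v(R^\nu_{T_n})\\
-\sum_{i<n}e^{-\delta\tau_i}\big(v(R^\nu_{\tau_i}+\zeta_i)-v(R^\nu_{\tau_i})\big)\Big].
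\end{multline*}
Using $\mu\geq0$, $v\geq0$ and \eqref{kconc}, and letting $n\to\infty$, gives $v(r)\geq J(r,\nu)$.

Under the $(\us,\os,S)$ policy the repair times tend to infinity, because $S>\os$. The level is in $[\us,\os]$ only at those times, so $\mu$ contributes nothing. At failure either the level is negative, or it is $0$ and $\us>0$, so $v$ vanishes there. Hence $v(r)=J(r,\nu)$.
\end{proof}

Let $N=\cR G$ be the value of a system that is never repaired. We show that $N$ is convex until its slope first exceeds the unit cost.

\begin{proposition}\label{propN}
Assume (A) and (B). One of the following holds.
\begin{enumerate}
\item[(a)] $N(x)-hx$ is non-increasing on $[0,M]$.
\item[(b)] There is $a\in[0,M)$ such that $N(x)-hx>N(a)-ha$ for all $x>a$ close to $a$. If $a>0$, then $G(0)=N(0)=0$, $N$ is $C^1$ (and $C^2$ if $\sigma>0$), $\cL N=G$, $\tL N=\tilde G$, $N$ is convex on $[0,a]$, and $N'(a)=h$.
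\end{enumerate}
\end{proposition}
\begin{proof}
If $G$ is constant, then $N$ is concave and continuous by Lemma \ref{brown}(i), so (a) holds or (b) holds with $a=0$. Let $G$ be non-constant. The regularity of $N$ and the two equations follow from \eqref{renewal} and Remark \ref{tools}(i), and $n=N'$ equals $U*\gamma$ if $\sigma=0$. It suffices to find $x_1\in[0,\sup D]$ such that $n$ is non-decreasing up to $x_1$ and $n\leq n(x_1)$ afterwards. Then, unless (a) holds, we take $a=\inf\{x:n(x)>h\}$.

\emph{Case $\sigma=0$.} We show that $n$ is unimodal, in the spirit of \cite{Ibragimov}. By Lemma \ref{brown}(i), $U$ is on $[0,M]$ a weak limit of measures with densities $\sum_ia_i1_{[0,y_i]}$, where the sum is finite and $a_i>0$. The corresponding functions $n$ converge pointwise on $(0,M]$, so we may assume that $U$ has this form. Then $n'(x)=\sum_ia_i(\gamma(x)-\gamma(x-y_i))$.

Suppose $n'(x_0)<0$ and $x>x_0$. We claim that $n'(x)\leq0$, which is clear if $\gamma(x)=0$. Since $\gamma(x_0)<\gamma(x_0-y_i)$ for some $i$, unimodality gives $\gamma(x)\leq\gamma(x_0)$. So if $\gamma(x)>0$, there is $b\geq0$ for which $f(t)=e^{bt}\gamma(t)$ satisfies $f(x_0)=f(x)$. Unimodality for exponents decreasing to $b$ gives $f(x_0-y)\leq f(x_0)$ for $y\geq0$. Hence $f(x-y)\geq\min\{f(x_0-y),f(x)\}=f(x_0-y)$, that is,
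$$\gamma(x-y)/\gamma(x)\geq\gamma(x_0-y)/\gamma(x_0).$$
This proves the claim.

\emph{Case $\sigma>0$.} Let the measure $dn$ include an atom $n(0)=\tilde G(0)/\tilde c>0$ at $0$. Differentiating $\tL N=\tilde G$ gives
\begin{equation}\label{eqn}
\tilde c\,n'(x)+\int_{[0,x]}\tk(x-z)dn(z)=\tilde\gamma(x).
\end{equation}
The equation $\cL N=G$ at $0$ gives $n'(0)=2cn(0)/\sigma^2\geq0$. Let $x_1=\sup\{x:n'\geq0\text{ on }[0,x]\}$ and suppose it is finite, so that $n'(x_1)=0$. For $x\geq x_1$ put $A(x)=\int_{[0,x_1]}\tk(x-z)dn(z)$. This function is positive, non-increasing and log-convex. By \eqref{eqn} and \eqref{renewal}, $A(x_1)=\tilde\gamma(x_1)$ and
\begin{equation}\label{eqn2}
n(x)-n(x_1)=U*\big((\tilde\gamma-A)1_{(x_1,\infty)}\big)(x),\qquad x\geq x_1.
\end{equation}
By Remark \ref{tools}(ii) with rate $\Phi+b$, each $e^{bx}\tilde\gamma(x)$ is unimodal. So $\tilde\gamma/A$ is unimodal by \eqref{ratio}. If it exceeded $1$ somewhere, it would be non-decreasing on some interval $[x_1,x_1+l]$. Then
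$$w(t)=\Big(\frac{\tilde\gamma}{A}(x_1+t)-1\Big)\frac{A(x_1+t)}{\tk(t)}$$
would be non-negative and non-decreasing on $(0,l]$, because $\tk(t+d)/\tk(t)$ is non-decreasing for each $d\geq0$. By \eqref{eqn2} and Lemma \ref{brown}(ii), $n$ would be non-decreasing on $[0,x_1+l]$, contrary to the choice of $x_1$. Hence $\tilde\gamma\leq A$, and $n\leq n(x_1)$ on $[x_1,\infty)$.
\end{proof}

\section{Construction of the value function}\label{construction}

In case (a) of Proposition \ref{propN}, Lemma \ref{verif} gives $V=N$. In this section we assume (A), (B) and case (b), and we put $K_0=N(a)-ha$. On a repair interval the value has the form $K+hx$. For each $K\geq K_0$ we extend this line to the left and then to the right. The fixed cost will determine $K$.

\begin{lemma}\label{left}
For each $K\geq K_0$ there are $\us_K\in[0,a]$ and a convex non-decreasing function $f_K$ on $D$, to which \eqref{dynkin} applies, with the following properties.
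\begin{enumerate}
\item[(i)] $f_K(x)=K+hx$ for $x\geq\us_K$, and $f_K(0)=\max\{K,0\}$. Also $\us_K>0$ if and only if $K<0$.
\item[(ii)] If $K<0$, the function $\psi_K:=G-\cL f_K$ vanishes on $(0,\us_K)$, and $\psi_K(\us_K+)\leq0$.
\item[(iii)] $f_{K_0}=N$ on $[0,a]$. If $K<K'$, then $\us_{K'}\leq\us_K$ and $f_{K'}-f_K$ is non-negative and non-decreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
For $K\geq0$ take $f_K(x)=K+hx$ and $\us_K=0$. Now let $K_0\leq K<0$, which forces $a>0$. If $\sigma=0$, let $\us_K$ be the first point at which $N(x)=K+hx$, and put $f_K=N$ to its left.

If $\sigma>0$, let $\Theta=U*e^{\Phi\,\cdot}$, a multiple of the scale function. By Remark \ref{tools}(i), $\Theta$ is $C^2$, $\Theta(0)=0$, $\Theta'(0)>0$ and $\cL\Theta=0$. The last equation reads $\frac{\sigma^2}{2}\Theta''=c\Theta'+\kappa*\Theta'$, so $\Theta'$ is positive and strictly increasing. For $C\geq0$ consider
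$$f(x)=\int_0^x\min\{N'+C\Theta',h\}\,dz,\qquad 0\leq x\leq a,$$
continued with slope $h$. As $C$ grows, $f(a)-ha$ increases continuously and strictly from $K_0$ until it reaches $0$. Choose $C$ so that it equals $K$. Let $f_K$ be this function and $\us_K$ the first point at which its slope is $h$.

In both cases (i) and (iii) are immediate, and $\cL f_K=G$ on $(0,\us_K)$. Comparing the two sides of $\us_K$ gives
$\psi_K(\us_K+)=-c\,(h-f_K'(\us_K-))-\frac{\sigma^2}{2}f_K''(\us_K-)\leq0$.
\end{proof}

We write $\psi_K=G-\cL f_K$ for every $K\geq K_0$. It is the rate of gain from postponing a repair. Part (iii) has two consequences. First,
\begin{equation}\label{below}
\tp_K=-\tL(f_K-N)\leq-\delta(f_K-N)\leq0\qquad\text{on }(0,a].
\end{equation}
Second, for $K<K'$ the measure $\eta=d(f_{K'}-f_K)$ is positive, lives on $[0,a]$ and has mass $K'-K$, and
\begin{equation}\label{diffK}
\tp_K(x)-\tp_{K'}(x)=\int\tk(x-z)\eta(dz),\qquad x>a.
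\end{equation}
Define
$$\os_K=\inf\{x\in(a,M]:\tp_K(x)>0\},$$
with $\os_K=M$ if the set is empty. The next lemma is the central step.

\begin{lemma}\label{shape}
Suppose $\os_K<M$.
\begin{enumerate}
\item[(i)] There is $x^*\in[\os_K,M]$ such that $\tp_K$ is positive and non-decreasing on $(\os_K,x^*]$, and non-increasing on $(x^*,M]$. In particular $\{x\in(a,M]:\tp_K(x)>0\}$ is an interval.
\item[(ii)] $\psi_K\leq0$ on $(\us_K,\os_K)$.
\item[(iii)] If $\sigma>0$ and $\os_K>0$, then $\tp_K(\os_K)=0$. In the pure shock case, $\psi_K\leq0$ on $[0,\os_K]$ and $\psi_K(\os_K)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $K$. Consider this property of a locally Lipschitz function $q$ on $(\us,\sup D)$:
\begin{equation}\label{P}
\text{if $q(x_1)>0>q'(x_1)$, then $q$ is non-increasing from $x_1$ on.}
\end{equation}
If \eqref{P} holds, then from the first point at which it becomes positive, $q$ is non-decreasing and then non-increasing. We first prove \eqref{P} for $\psi$. Let $\psi(x_1)>0>\psi'(x_1)$.

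Suppose $K<0$. Let $df'$ be the positive measure on $[0,\us]$ with distribution function $f'$. For $x>\us$,
$$\psi'(x)=\gamma(x)-A(x),\qquad A(x)=\int_{[0,\us]}\kappa(x-z)df'(z),$$
and $A$ is positive, non-increasing and log-convex. Since $\psi(\us+)\leq0<\psi(x_1)$, we have $\gamma>A$ at some point of $(\us,x_1)$. As $\gamma(x_1)<A(x_1)$, \eqref{ratio} gives $\gamma\leq A$ from $x_1$ on.

Suppose $K\geq0$. The function $\rho=-\kappa'/\kappa$ is non-negative and non-increasing, and
\begin{equation}\label{psiplus}
\psi(x)=G(x)-hc-K\kappa(x)-h\int_0^x\kappa(z)dz,\qquad \psi'=\gamma-(h-K\rho)\kappa.
\end{equation}
Let $\rho_1=\rho(x_1)$ and $Q(x)=(h-K\rho_1)\kappa(x_1)e^{-\rho_1(x-x_1)}$. Then $Q(x_1)>\gamma(x_1)\geq0$, so $h-K\rho_1>0$. By log-convexity $Q\leq(h-K\rho_1)\kappa$ everywhere. Therefore
$$Q\leq h\kappa\ \text{ before }x_1,\qquad Q\leq(h-K\rho)\kappa\ \text{ after }x_1.$$
It remains to show that $\gamma\leq Q$ after $x_1$. This is trivial for constant $G$. Otherwise $G(0)=0$, and $\psi(x_1)>0$ gives
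$$\int_0^{x_1}\gamma\,dz>h\int_0^{x_1}\kappa\,dz\geq\int_0^{x_1}Q\,dz.$$
So $\gamma>Q$ somewhere before $x_1$, and \eqref{ratio} applies again. This proves \eqref{P} for $\psi$, and with \eqref{below} it proves (i) and (ii) when $\sigma=0$.

Let $\sigma>0$. To the right of any point at which $\psi>0$, both $\psi$ and $\psi'$ are first non-negative and then non-positive. If $\tp(x_1)>0>\tp'(x_1)$, then $\psi(x_1)=\tp(x_1)-\tp'(x_1)/\Phi>0$. Remark \ref{tools}(ii) applied to $\psi'$ gives $\tp'\leq0$ from $x_1$ on. So $\tp$ satisfies \eqref{P}, and (i) follows. Next, suppose $\psi(x_1)>0$ for some $x_1\in(\us,\os)$. Since $\tp(x_1)\leq0$, the same remark applied to $\psi$ gives $\tp\leq0$ on $[x_1,\infty)$. This contradicts $\os<M$ and proves (ii).

Part (iii) follows from \eqref{below} and continuity. In the pure shock case we also use $\psi(0)=G(0)-f(0)\kappa(0)\leq0$, which holds because $f(0)\geq N(0)=G(0)/\kappa(0)$.
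\end{proof}

For $s\in[a,M]$ define
$$W_K^s=U*\big(\tp_K1_{(s,\infty)}\big),\qquad W_K=W_K^{\os_K},\qquad \omega(K)=\max_{a\leq y\leq M}W_K(y).$$
The maximum exists because $W_K$ is continuous on $[0,M]$. Indeed, $\tp_K$ is bounded on $(\os_K,M]$, and Lemma \ref{shape}(iii) takes care of an atom of $U$. Note that $\omega(K)>0$ exactly when $\os_K<M$.

\begin{lemma}\label{omega}
\begin{enumerate}
\item[(i)] $W_K(y)-W_K(x)\leq\omega(K)$ for $0\leq x\leq y\leq M$.
\item[(ii)] The function $\omega$ is continuous and non-increasing, strictly decreasing while positive, and zero for large $K$.
\item[(iii)] $f_{K_0}+W_{K_0}=N$ and $\omega(K_0)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We argue as in the quasi-convex inventory model \cite{Veinott}. We may assume $\os_K<M$. Since $W_K\geq0$ on $(-\infty,x^*]$, the claim holds for $x\leq x^*$. For $x>x^*$ let $\tau=\inf\{t:x-\tilde Y_t\leq x^*\}$. Then
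\begin{multline*}
W_K(y)-W_K(x)=\E\int_0^\tau e^{-\delta t}\big(\tp_K(y-\tilde Y_t)-\tp_K(x-\tilde Y_t)\big)dt\\
+\E\,e^{-\delta\tau}\big(W_K(y-\tilde Y_\tau)-W_K(x-\tilde Y_\tau)\big).
\end{multline*}
The first term is non-positive by Lemma \ref{shape}(i), and the second is at most $\omega(K)$.

(ii) By Lemma \ref{shape}(i), for each $s$ we have $W^s_K\leq W_K$ or $W^s_K\leq0$ on $[a,M]$. Hence $\omega(K)=\sup_{a\leq s\leq y\leq M}W^s_K(y)$. For $K<K'$ and $y\geq s$, \eqref{diffK} and Lemma \ref{brown}(i) give
\begin{equation}\label{lip}
(K'-K)\,\delta\,U([0,y-s))\leq W_K^s(y)-W_{K'}^s(y)\leq K'-K.
\end{equation}
This yields the continuity and the monotonicity. For large $K$ we have $\psi_K\leq0$ by \eqref{psiplus}.

(iii) We have $N(0)\chi=0$, so \eqref{dynkin} gives $N-f_{K_0}=U*\tp_{K_0}=W^a_{K_0}$. This function is positive just to the right of $a$, by Proposition \ref{propN}. Hence $\os_{K_0}=a$.
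\end{proof}

\section{Optimal policy structure}\label{policy}

Put $k_0=0$ in case (a) of Proposition \ref{propN}, and $k_0=\omega(K_0)$ in case (b).

\begin{theorem}\label{main}
Assume (A) and (B), and let $h,k>0$. If $k\geq k_0$, it is optimal never to repair. If $k<k_0$, let $K$ be the unique solution of $\omega(K)=k$, and let $S_K$ be the smallest maximizer of $W_K$ on $[a,M]$. Then the $(\us_K,\os_K,S_K)$ policy is optimal, and $V=f_K+W_K$.
\end{theorem}
\begin{proof}
Only case (b) remains. Take $K=K_0$ if $k\geq k_0$, and otherwise the solution of $\omega(K)=k$ provided by Lemma \ref{omega}. Let $v=f_K+W_K$. We claim that
$$W_K=\cR\big(\psi_K1_{(\os_K,\infty)}\big).$$
If $\sigma=0$ this is \eqref{resolvent}. If $\sigma>0$, the exponential average of $\psi_K1_{(\os_K,\infty)}$ equals $\tp_K(x)$ for $x>\os_K$. For $0\leq x<\os_K$ it equals $e^{-\Phi(\os_K-x)}\tp_K(\os_K)$, which is zero by Lemma \ref{shape}(iii). So the claim again follows from \eqref{resolvent}.

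Combining the claim with \eqref{dynkin} and Lemmas \ref{left} and \ref{shape}, we obtain
$$v=\cR(G+\mu)+\max\{K,0\}\chi,\qquad \mu=\max\{-\psi_K,0\}1_{[\us_K,\os_K]}.$$
This function is bounded, because $\mu$ is at most a multiple of $\kappa$ and $\cR\kappa\leq1$. Inequality \eqref{kconc} follows from $f_K'\leq h$, Lemma \ref{omega}(i) and $\omega(K)\leq k$. So $V\leq v$ by Lemma \ref{verif}.

If $k\geq k_0$, then $v=N$ and we are done. If $k<k_0$, then $W_K(S_K)=k$, so $S_K>\os_K$. For $x\in[\us_K,\os_K]$ we get $v(S_K)-v(x)=k+h(S_K-x)$. Finally $K<0$ when $\us_K>0$. The second part of Lemma \ref{verif} now applies.
\end{proof}

\begin{remark}
The policy has let-it-die states exactly when $K<0$. Let $\sigma=0$, $G(0)=0$ and $k_0>0$, and exclude the pure shock case. Then $N'(0)=0$, so $K_0<0$. These states therefore appear precisely for $k$ in the non-empty interval $(\omega(0),k_0)$.
\end{remark}

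\subsection{Necessity}

In this subsection $\sigma=0$, and $c>0$ or $\Pi$ is infinite. We assume neither (A) nor (B). For $0<x\leq M$ put
$$I(x)=\int_0^x\kappa(z)dz,\qquad \Lambda(x)=\frac{c+I(x)}{\kappa(x)},\qquad \Gamma_h(x)=\frac{G(x)}{\kappa(x)}-h\Lambda(x).$$
These functions are right-continuous, and $\Lambda$ is strictly increasing. The number $\Gamma_h(x)$ is the profit from raising the system from $0$ to $x$ and holding it there, with no fixed cost. We show that two separated maxima of $\Gamma_h$ rule out the three-threshold structure.

\begin{proposition}\label{twomax}
Suppose that for some $h>0$ and $x_0\in(0,M)$,
\begin{equation}\label{two}
\bar K:=\sup_{(0,x_0)}\Gamma_h=\sup_{(x_0,M)}\Gamma_h>\max\{0,\Gamma_h(x_0)\}.
\end{equation}
Then for every small $\epsilon>0$, and all $k$ small enough depending on $\epsilon$, no $(\us,\os,S)$ policy is optimal for the unit cost $h+\epsilon$ and the fixed cost $k$.
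\end{proposition}
\begin{proof}
Choose $\beta>0$ and $x_0<y_0<y_1<M$ with $\Gamma_h\leq\bar K-\beta$ on $[x_0,y_1]$. Let $K=\sup\Gamma_{h+\epsilon}$ and $d=K-\Gamma_{h+\epsilon}\geq0$. By \eqref{two}, $\bar K-\epsilon\Lambda(x_0)\leq K\leq\bar K$. So $K>0$ for small $\epsilon$, and
\begin{equation}\label{dbounds}
\inf_{[y_0,M]}d>0,\qquad d\geq\beta\text{ on }[y_0,y_1],\qquad d\leq2\epsilon\Lambda(M)\text{ on }[z_0,z_1]
\end{equation}
for some $y_1<z_0<z_1<M$.

Let $\ell(x)=K+(h+\epsilon)x$ and $w=\ell-V$ on $[0,M]$. Since $\cL\ell=G+\kappa d$, \eqref{dynkin} and Lemma \ref{verif} give $w\geq0$. An immediate repair is always possible, so $w(x)\leq w(y)+k$ for $x\leq y$.

For $0\leq s<x\leq M$ let $\theta_s=\inf\{t:R_t\leq s\}$, and put
$$e(s,x)=\E_x\int_0^{\theta_s}e^{-\delta t}(\kappa d)(R_t)dt,\qquad p(s,x)=\E_x\int_0^{\theta_s}e^{-\delta t}\kappa(R_t)dt>0.$$
Dynkin's formula for the constant $1$ gives $\E_x[e^{-\delta\theta_s};R_{\theta_s}\geq0]=1-p(s,x)$. Dynkin's formula for $\ell$ over one repair cycle then shows that the $(0,s,x)$ policy $\nu$ satisfies
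\begin{equation}\label{cycle}
K-J(0,\nu)=\frac{k+e(s,x)}{p(s,x)}.
\end{equation}
Here $e/p$ is an average of $d$ over $(s,x]$. As $d$ is right-continuous with infimum $0$, it follows that $w(0)\to0$ when $k\to0$.

Suppose an $(\us,\os,S)$ policy is optimal and $k$ is small. Then $V(0)>0$, so the policy repairs at level $0$, and $\us=0$. By \eqref{cycle}, $w(0)\geq\inf_{(\os,S]}d$. The first bound in \eqref{dbounds} then forces $\os<y_0$. Consequently, for $y_0\leq s<x$,
$$w(x)=e(s,x)+\E_x\big[e^{-\delta\theta_s}w(R_{\theta_s});R_{\theta_s}\geq0\big].$$
With $(s,x)=(y_0,y_1)$ this gives $w(y_1)\geq\beta p(y_0,y_1)$. With $(s,x)=(z_0,z_1)$ and $p=p(z_0,z_1)$ it gives $w(z_1)\leq2\epsilon\Lambda(M)p+(1-p)(w(z_1)+k)$. Therefore
$$\beta p(y_0,y_1)\leq w(y_1)\leq w(z_1)+k\leq2\epsilon\Lambda(M)+k/p.$$
The left side is positive and does not depend on $\epsilon$ or $k$. Taking $\epsilon$ small and then $k$ small gives a contradiction.
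\end{proof}

\begin{theorem}\label{iff}
Let $\sigma=0$, and let $c>0$ or $\Pi$ be infinite. For fixed $\delta$ and $M$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta+\Pi((x,\infty))$ is log-convex on $(0,M)$.
\item[(ii)] An $(\us,\os,S)$ policy is optimal for all $h,k>0$ and every $G$ satisfying (B).
\item[(iii)] An $(\us,\os,S)$ policy is optimal for all $h,k>0$ and every constant $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{main} shows that (i) implies (ii), and (ii) contains (iii). Suppose (i) fails. Define $\varphi$ on $(0,I(M))$ by $\varphi(I(x))=\kappa(x)$. If $\varphi$ were convex, then $(\log\kappa)'=\varphi'\circ I$ would be non-decreasing. So $\varphi$ lies strictly above its greatest convex minorant at some point $t_0=I(x_0)$.

Let $\alpha-ht$ be a supporting line of the minorant at $t_0$, and put $q(t)=\varphi(t)+ht-\alpha\geq0$. Since $\varphi$ is non-increasing and right-continuous, $q$ is bounded away from zero near $t_0$. The infimum of $q$ is zero on each side of $t_0$, for otherwise a slight tilt of the line would give an affine minorant that is larger at $t_0$. In particular $q$ is not non-increasing, so $h>0$, and then $\alpha>0$.

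Take $G\equiv\alpha+hc$. Then $\Gamma_h=1-(q\circ I)/\kappa$ satisfies \eqref{two} with $\bar K=1$. By Proposition \ref{twomax}, (iii) fails.
\end{proof}

A non-increasing log-convex function with slope zero at the origin is constant. Hence (i) fails for compound Poisson shocks whose density vanishes continuously at $0$ and has mass in $(0,M)$. This includes lognormal sizes, and gamma or Weibull sizes with shape parameter greater than one.

We turn to the benefit. The \emph{problem on $[m,M']\subset[0,M]$} has failure level $m$, maximal level $M'$ and benefit $G-G(m)$. After a translation it is an instance of our model.

\begin{theorem}\label{iffG}
Let $G\in C^1[0,M]$ be non-decreasing, and fix $\delta>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $e^{bx}G'(x)$ is unimodal on $[0,M]$ for every $b\geq0$.
\item[(ii)] The problem on every subinterval has an optimal $(\us,\os,S)$ policy, for all $h,k>0$ and every deterioration with $\sigma=0$ that satisfies (A).
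\item[(iii)] The same holds for all compound Poisson models with exponential shock sizes, $c>0$ and $\sigma=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{main} we only need to show that (iii) implies (i). Suppose $f(x)=e^{bx}\gamma(x)$ satisfies $f(y)<\min\{f(m),f(z)\}$ for some $m<y<z$. By continuity we may take $b>0$, and we may choose $y$ to minimize $f$ on $[m,z]$. Translate so that $m=0$ and $G(0)=0$.

Let $\Delta(x)=G(x)-C\int_0^xe^{-bt}dt$. For $C=f(y)$ this function is non-decreasing on $[0,z]$ and $\Delta(z)>\Delta(y)$. For $C$ slightly larger we have $\Delta'(0)>0>\Delta'(y)$, and so
\begin{equation}\label{Delta}
\Delta(z)>\max_{[0,y]}\Delta>\max\{0,\Delta(y)\}.
\end{equation}
Fix such a $C$, and take $\kappa(x)=\delta+\lambda e^{-bx}$ and $h=C/\lambda$. If $\lambda$ is large and then $\bar K>0$ is small, $\Delta_1=G-hI-\bar K\kappa$ is uniformly close to $\Delta$, so it also satisfies \eqref{Delta}. Define $c>0$ by $hc=\max_{[0,y]}\Delta_1$. Let $M'$ be the first point after $y$ at which $\Delta_1=hc$. On $[0,M']$ the function $\Gamma_h=\bar K+(\Delta_1-hc)/\kappa$ satisfies \eqref{two} with $x_0=y$. So (iii) fails.
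\end{proof}

\begin{remark}
The concave benefit $G(x)=\log(1+x)$ violates (i). The resulting problem meets all the hypotheses of \cite[Theorem 5.1]{Junca}, and it has no optimal $(\us,\os,S)$ policy. The proof given there extends the identity $J=V$ from the let-it-die states to $\us$ by continuity. That step needs such states to exist and $J$ to be continuous at $\us$, and neither is guaranteed.
\end{remark}

\section{Sensitivity to the fixed cost}\label{fixed}

We return to $\sigma\geq0$ and write $V_k$ for the value function with fixed cost $k$. The next theorem confirms, under our conditions, the pattern found numerically in \cite{Junca}.

\begin{theorem}\label{mono}
Assume (A) and (B). As $k$ decreases in $(0,k_0)$, the thresholds $\us$ and $S$ of Theorem \ref{main} do not increase, and $\os$ does not decrease.
\end{theorem}
\begin{proof}
A smaller $k$ gives a larger $K$. Let $K<K'$ with $\omega(K')>0$. Lemma \ref{left}(iii) gives $\us_{K'}\leq\us_K$, and \eqref{diffK} gives $\os_{K'}\geq\os_K$. For $S$ we use the increasing differences argument of \cite{Topkis}. It suffices to show that $W_K-W_{K'}$ is non-decreasing on $[a,M]$. Indeed, $S_K<S_{K'}$ would then give
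$$W_{K'}(S_K)-W_{K'}(S_{K'})\geq W_K(S_K)-W_K(S_{K'})\geq0,$$
contrary to the minimality of $S_{K'}$.

For a fixed $s$, the function $W^s_K-W^s_{K'}$ is non-decreasing on $[a,M]$. This follows from \eqref{diffK} and Lemma \ref{brown}(ii), applied with $w(t)=\tk(t+s-z)/\tk(t)$ for each $z\in[0,a]$.

Take a partition $K=L_0<\dots<L_j=K'$ of mesh $\epsilon$, and let $s_i=\os_{L_i}$. Then
$$W_K-W_{K'}=\sum_{i=1}^j\big(W^{s_i}_{L_{i-1}}-W^{s_i}_{L_i}\big)+\sum_{i=1}^jU*\big(\tp_{L_{i-1}}1_{(s_{i-1},s_i]}\big).$$
The first sum is non-decreasing. The function $\tp_{L_{i-1}}\geq\tp_{L_i}$ is positive just to the right of $s_i$, so it is positive on $(s_{i-1},s_i]$ by Lemma \ref{shape}(i). There $\tp_{L_i}\leq0$, and \eqref{diffK} gives
\begin{equation}\label{small}
0\leq\tp_{L_{i-1}}(x)\leq(L_i-L_{i-1})\,\tk(x-a),\qquad s_{i-1}<x\leq s_i.
\end{equation}
These intervals are disjoint and $U*\tk\leq1$, so the second sum lies in $[0,\epsilon]$. Letting $\epsilon\to0$ finishes the proof.
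\end{proof}

Now remove the fixed cost. A \emph{singular control} is an adapted, non-decreasing, left-continuous process $\xi$ with $\xi_0=0$. The level $R^\xi=r-Y+\xi$ has failure time $\tau^\xi$, and $\xi$ may increase only at times $t\leq\tau^\xi$ with $0\leq R^\xi_t\leq R^\xi_{t+}\leq M$. Let
$$V_s(r)=\sup_\xi\E_r\Big[\int_0^{\tau^\xi}e^{-\delta t}G(R_t^\xi)dt-h\int_{[0,\infty)}e^{-\delta t}d\xi_t\Big].$$

\begin{theorem}\label{sing}
Assume (A) and (B). Then $V_k\uparrow V_s$ as $k\downarrow0$. If $k_0>0$, let $\us_*$ and $\os_*$ be the limits of the thresholds $\us$ and $\os$. The following singular control is optimal: do nothing outside $[\us_*,\os_*]$, lift every level in this interval at once to $\os_*$, and reflect upwards at $\os_*$.
\end{theorem}
\begin{proof}
Clearly $V_k\leq V_s$. Given $\xi$ and a small $\epsilon>0$, put $X_t=\min\{R^\xi_{t+},M-\epsilon\}$. While both systems are alive, let the policy $\nu$ repair to $X_t+\epsilon$ whenever $0\leq R^\nu_t\leq X_t$. The repair times do not accumulate, since $Y$ and $\xi$ have one-sided limits.

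The difference $R^\nu-R^\xi$ increases only at repairs, and then to at most $\epsilon$. It decreases only when $\xi$ increases, and then $R^\nu_{t+}\geq X_t\geq R^\xi_{t+}-\epsilon$. So $|R^\nu-R^\xi|\leq\epsilon$. By integration by parts, the variable cost of $\nu$ exceeds that of $\xi$ by at most $h\epsilon$. The system $R^\nu$ can fail before $R^\xi$ only from a level $x\geq M-\epsilon$, through a shock with size in $(x,x+\epsilon]\cap D$. The rate of such shocks tends to $0$ uniformly as $\epsilon\to0$, by continuity of $\kappa$. Since $G$ is bounded and uniformly continuous, the profit of $\nu$ without fixed costs is at least that of $\xi$ minus $o(1)$. Keep only the first $n$ repairs of $\nu$, and let $k\to0$, then $n\to\infty$, then $\epsilon\to0$. This gives $V_s=\lim V_k$.

Let $k_0>0$. As $k\downarrow0$, $K$ increases to the first zero $K_*>K_0$ of $\omega$. The construction in Lemma \ref{left} shows that $\us_K$ is continuous for $K>K_0$, so $\us_*=\us_{K_*}$. By Lemma \ref{left}(iii), \eqref{lip} and \eqref{small},
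$$V_s=f_{K_*}+W^{\os_*}_{K_*}.$$
If $a>0$, then $\os_*>a\geq\us_*$ by \eqref{below}. If $\os_*=0$, then $K_*>0$, and \eqref{psiplus} forces $\tk(0)<\infty$. In either case, and also when $a=0<\os_*$, the stated control is well defined and $\tp_K(x)$ is jointly continuous at $(K_*,\os_*)$. Now $\tp_{K_*}\leq0$ on $(a,M]$, while $\tp_K>0$ just to the right of $\os_K$ for $K<K_*$. Hence $\tp_{K_*}(\os_*)=0$.

If $\sigma>0$, Remark \ref{tools}(i) shows that $V_s$ is $C^1$ with a locally absolutely continuous derivative. It satisfies $V_s'=h$ on $[\us_*,\os_*]$ and $\cL V_s=G$ almost everywhere outside that interval. The controlled process spends no time in the interval, and $V_s$ is bounded and vanishes at the state in which the process fails. It\^o's formula shows that the control earns $V_s$.

If $\sigma=0$, put $l=\os_*-\us_*$. The equation $\psi_{K_*}(\os_*)=0$ reads
$$\kappa(l)f_{K_*}(\os_*)=G(\os_*)-hc-h\int_{(0,l]}y\,\Pi(dy)+\int_{(l,\os_*]}N(\os_*-y)\Pi(dy).$$
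So $f_{K_*}(\os_*)$ is the profit from holding the level at $\os_*$ until the first shock larger than $l$, and doing nothing afterwards. The control therefore earns $f_{K_*}$ on $[0,\os_*]$. From higher levels it earns $f_{K_*}+W^{\os_*}_{K_*}$, by Dynkin's formula up to the first passage to $(-\infty,\os_*]$.
\end{proof}

\section{Conclusions and future work}\label{future}

Once failure is final, the shape of the shock distribution decides whether three thresholds suffice. For linear variable costs and the benefits in (B), log-convexity of $\delta+\Pi((x,\infty))$ is sufficient. It is the exact condition for monotone deterioration outside the pure shock case. It also makes the thresholds monotone in the fixed cost and identifies the limiting singular control, let-it-die states included.

We have not found the exact condition when $\sigma>0$ or in the pure shock case, where we only prove that (A) is sufficient. The model of \cite{Junca} also allows a state dependent wear rate and a nonlinear variable cost, which our sufficiency theorem does not cover. Both add terms to $\psi_K'$, and one would like to know which of them preserve \eqref{P}. For shock laws that violate (A), such as the lognormal, it remains to bound the number of repair intervals of an optimal policy.

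\appendix

\section{Proof of Lemma \ref{brown}}\label{app}

\begin{proof}
The function $\tk$ is a mixture of translates of $\kappa$, so it is log-convex. If $\sigma=0$, continue $\log\kappa$ beyond $M$ along its tangent line. This does not change $U$ on $[0,M]$, because discounting and shocks larger than $M$ act there in the same way. So we may assume log-convexity on $(0,\infty)$.

We use the following theorem of Brown \cite{Brown}: the renewal function of a law on $(0,\infty)$ with a log-convex tail is concave. The function
$$\kappa_j(x)=e^{-x/j}\,\tk(x+1/j)+\tilde c\,je^{-jx}$$
is bounded, log-convex and decreases to $0$. So $\kappa_j/\kappa_j(0)$ is such a tail. Let $U_j$ be the renewal measure of this law, including the atom at $0$, divided by $\kappa_j(0)$. Its Laplace transform is $1/(\theta\int_0^\infty e^{-\theta x}\kappa_j(x)dx)$, which converges to that of $U$. Hence $U([0,x])$ is concave, as a limit of concave functions. Let $u$ be its non-increasing density.

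The function $U*\tk$ is continuous on $(0,\infty)$. So by \eqref{renewal}, for a suitable version of $u$, we have $\tilde c\,u(x)+U*\tk(x)=1$ for all $x>0$. This proves (i).

For (ii), write $w$ as a mixture of indicators of half-lines. It suffices to treat one half-line, with left endpoint $t\geq0$. The integral in (ii) is zero for $x$ outside the half-line. For $x$ inside it, the integral is non-negative and equals
$$1-\tilde c\,u(x)-\int_0^tu(x-z)\tk(z)dz,$$
which is non-decreasing in $x$. This is Brown's argument for the monotonicity of the age of a renewal process.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Avram} F.~Avram, D.~Goreac, R.~Adenane, and U.~Solon. Optimizing dividends and capital injections limited by bankruptcy, and practical approximations for the Cram\'er--Lundberg process. arXiv:2102.10107.

\bibitem{BenBen} L.~Benkherouf and A.~Bensoussan. Optimality of an $(s,S)$ policy with compound Poisson and diffusion demands: a quasi-variational inequalities approach. \emph{SIAM J. Control Optim.}, 48(2):756--762, 2009.

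\bibitem{BLS} A.~Bensoussan, R.~H. Liu, and S.~P. Sethi. Optimality of an $(s,S)$ policy with compound Poisson and diffusion demands: a quasi-variational inequalities approach. \emph{SIAM J. Control Optim.}, 44(5):1650--1676, 2005.

\bibitem{Brown} M.~Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \emph{Ann. Probab.}, 8(2):227--240, 1980.

\bibitem{CS} S.~Christensen and T.~Sohr. A solution technique for L\'evy driven long term average impulse control problems. arXiv:1909.10182.

\bibitem{Ibragimov} I.~A. Ibragimov. On the composition of unimodal distributions. \emph{Theory Probab. Appl.}, 1(2):255--260, 1956.

\bibitem{Junca} M.~Junca. An $(\underline s,\overline s,S)$ optimal maintenance policy for systems subject to shocks and progressive deterioration. arXiv:1409.5376.

\bibitem{JS} M.~Junca and M.~S\'anchez-Silva. Optimal maintenance policy for a compound Poisson shock model. arXiv:1208.1327.

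\bibitem{Kyprianou} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Springer, second edition, 2014.

\bibitem{Loeffen} R.~L. Loeffen. An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. \emph{Insurance Math. Econom.}, 45(1):41--48, 2009.

\bibitem{LP} R.~L. Loeffen and Z.~Palmowski. Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes. arXiv:2612.48233.

\bibitem{LR} R.~L. Loeffen and J.-F. Renaud. De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.}, 46(1):98--108, 2010.

\bibitem{Renaud} J.-F. Renaud. A note on the optimal dividends problem with transaction costs in a spectrally negative L\'evy model with Parisian ruin. arXiv:2309.17152.

\bibitem{Scarf} H.~Scarf. The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences}, pages 196--202. Stanford University Press, 1960.

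\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.

\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26(2):305--321, 1978.

\bibitem{Noortwijk} J.~M. van Noortwijk. A survey of the application of gamma processes in maintenance. \emph{Reliab. Eng. Syst. Saf.}, 94(1):2--21, 2009.

\bibitem{Veinott} A.~F. Veinott, Jr. On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. \emph{SIAM J. Appl. Math.}, 14(5):1067--1083, 1966.

\bibitem{Yamazaki} K.~Yamazaki. Inventory control for spectrally positive L\'evy demand processes. \emph{Math. Oper. Res.}, 42(1):212--237, 2017.

\bibitem{YeChen} Z.-S. Ye and N.~Chen. The inverse Gaussian process as a degradation model. \emph{Technometrics}, 56(3):302--311, 2014.

\end{thebibliography}

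\end{document}
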